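\documentclass[12pt]{article}

\usepackage{amstext,amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{On the perturbations that preserve the Log-Sobolev, Modified Log-Sobolev and Talagrand inequalities.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $n\geq2$ we determine all continuous functions $W$ on $\R^n$ such that multiplication by $e^{-W}$ preserves a given inequality for every probability measure that satisfies it. We treat the Log-Sobolev, F-Sobolev, Modified Log-Sobolev, Talagrand and Spectral Gap inequalities. For the Modified Log-Sobolev and Talagrand inequalities the answer is the same as for the Spectral Gap. In particular, unlike the Log-Sobolev inequality, both can be destroyed by a linear $W$. We then use U-bounds on geodesic spaces with uniform local doubling and Poincar\'e inequalities. There the Modified Log-Sobolev inequality of order $q>2$ survives all Lipschitz perturbations if the gradient of the potential grows at most like the distance to the power $p/(q-2)$, where $p$ is conjugate to $q$. This exponent is optimal already in the plane.
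\end{abstract}

\section{Introduction.}

A standard way to go beyond log-concavity with the Log-Sobolev inequality
$$\Ent_\mu(f^2):=\mu\Big(f^2\log\frac{f^2}{\mu f^2}\Big)\leq C\mu|\nabla f|^2\qquad (LS)$$
or with the Spectral Gap inequality
$$\Var_\mu(f):=\mu|f-\mu f|^2\leq C\mu|\nabla f|^2\qquad (SG)$$
is to start from a probability measure $\mu$ for which the inequality is known, and to pass to
$$d\mu_W=\frac{e^{-W}}{\mu(e^{-W})}\,d\mu .$$
We ask how far this method can go, for these two inequalities and for three families that lie between them. Throughout, $1<p\leq2$ and $q=p/(p-1)$.

\medskip\noindent
\textit{The Modified Log-Sobolev inequality} of \cite{G-G-M} is, for $q>2$ and $H_q(x)=\max(x^2,|x|^q)$,
$$\Ent_\mu(f^2)\leq C\int H_q\Big(\frac{|\nabla f|}{f}\Big)f^2d\mu\qquad (MLS(H_q)).$$

\noindent
\textit{The F-Sobolev inequality} $(F_p)$ will mean $(SG)$ together with
$$\mu\Big(f^2\log_+^{2/q}\frac{f^2}{\mu f^2}\Big)\leq C\mu\left(|\nabla f|^2+f^2\right).$$
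For $p=2$ this is $(LS)$. For $p<2$ it is the F-Sobolev form of the inequality of \cite{L-O} (see \cite{W}, \cite{B-C-R}), and it implies $MLS(H_q)$ (see \cite{B-S}).

\medskip\noindent
\textit{The Talagrand inequality} with cost $\alpha_p(t)=\min(t^2,t^p)$ states that for every probability measure $\nu=h\mu$
$$\inf_\pi\iint\alpha_p(d(x,y))\,d\pi(x,y)\leq C\,\Ent_\mu(h)\qquad (T(\alpha_p)),$$
where $\pi$ runs over the couplings of $\nu$ and $\mu$. For $p=2$ this is the inequality $T_2$ of \cite{T}.

\medskip
All these inequalities are preserved when $W$ is bounded. This is the principle of Holley and Stroock \cite{H-S}, whose transport version is due to Gozlan, Roberto and Samson \cite{G-R-S}. Aida and Shigekawa \cite{A-S} showed that $(LS)$ also survives when $|\nabla W|^2$ is sufficiently exponentially integrable, and so for every Lipschitz $W$. Related results for super Poincar\'e inequalities are in \cite{W} and \cite{B-L-W}, while $(SG)$ tolerates small Lipschitz constants (see \cite{C-G}). Recent work on unbounded perturbations includes \cite{C-C-G} and \cite{Gw}.

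For $MLS(H_q)$, the results on unbounded $W$ known to us concern particular measures $\mu$. Measures on the line are treated in \cite{G-G-M} and \cite{B-R}, and convex potentials in \cite{B-K}. Papageorgiou \cite{P} used the U-bounds of Hebisch and Zegarlinski \cite{H-Z} to treat the density $e^{-d^p}$ on a class of metric measure spaces, for all $W$ with
\begin{equation}\label{pap}
|\nabla W|\leq\delta d^{p-1}+\gamma,\qquad\delta\text{ small},
\end{equation}
where $d$ is the distance from a fixed point. For $p=2$, condition (\ref{pap}) preserves $(LS)$ whatever the initial measure is, with $\delta$ depending on that measure. One may therefore expect the same for $MLS(H_q)$, and expect $T_2$ to survive at least Lipschitz perturbations.

We show that both expectations are false, and we find the exact answer. For $0\leq s\leq1$ let $\W_s$ be the class of continuous $W:\R^n\to\R$ such that for every $\delta>0$ there is a $C_\delta$ with
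\begin{equation}\label{class}
|W(x)-W(y)|\leq C_\delta+\delta\,(1+|x|+|y|)^s|x-y|\qquad\text{for all }x,y.
\end{equation}
According to Theorem \ref{main}, when $n\geq2$ the continuous functions that preserve an inequality for all measures form the class
$$\W_1\ \text{ for }(LS),\qquad \W_{p-1}\ \text{ for }(F_p),\qquad \W_0\ \text{ for }MLS(H_q),\ T(\alpha_p)\text{ and }(SG).$$
Sufficiency for $(LS)$, $(F_p)$ and $(SG)$ is essentially contained in the works quoted above. As far as we know, the converses are new, as are the statements on $MLS(H_q)$ and $T(\alpha_p)$. So the theorems of Holley--Stroock and Aida--Shigekawa together account for every continuous perturbation that always preserves $(LS)$, while $T_2$ is no more robust than $(SG)$.

The reason is that a thin wall of low density can be almost impenetrable for the $L^2$ energy, although it is no obstacle for the $L^q$ energy or for transport. Behind such a wall we place a long channel along which the density decays only exponentially. A linear perturbation reverses this decay and traps the mass.

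Thin walls need steep potentials, and in Section 3 we find how steep. On spaces with uniform local doubling and Poincar\'e inequalities, (\ref{pap}) preserves $MLS(H_q)$ for every density $e^{-V}$ with
$$|\nabla V|\leq C(1+d)^{p/(q-2)}$$
(Theorem \ref{threshold}). For any larger exponent there is a smooth counterexample on $\R^2$ with $W$ linear. For $T_2$ there is one for any exponent larger than $1$ (Theorem \ref{example}).

\section{A criterion on the perturbation.}

Let $(X,d)$ be a geodesic space whose closed balls are compact. Fix $x_0\in X$ and write $d(x)=d(x_0,x)$ and $\rho=1+d$. For a locally Lipschitz $g$ put
$$|\nabla g|(x)=\limsup_{y\to x}\frac{|g(y)-g(x)|}{d(x,y)},\qquad \|g\|_m^m=\mu\left(|g|^m+|\nabla g|^m\right).$$
Test functions are bounded and Lipschitz, and in $MLS(H_q)$ they have a positive infimum. By a cut-off it is enough to consider those that are constant outside a ball. In the same way $(SG)$ and the U-bounds below extend to all locally Lipschitz $g$ for which the corresponding norm $\|g\|_m$ is finite. The constants $C,c>0$ may change from line to line. They never depend on the test function or on the index $k$.

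We use the standard facts that each of our inequalities follows from $(LS)$, implies $(SG)$, and passes to finite products and to Lipschitz images (see \cite{O-V}, \cite{B-G-L}, \cite{G-G-M}, \cite{B-C-R}, \cite{G-R-S}).

We say that $W$ \textit{always preserves} an inequality if, for every probability measure $\mu$ satisfying it, $e^{-W}\in L^1(\mu)$ and $\mu_W$ satisfies it with some constant. Our main theorem identifies these functions.

\begin{theorem}\label{main}
Let $n\geq2$ and let $W:\R^n\to\R$ be continuous.
\begin{enumerate}
\item[(i)] For $1<p\leq2$, $W$ always preserves $(F_p)$ if and only if $W\in\W_{p-1}$. In particular, $W$ always preserves $(LS)$ if and only if $W\in\W_1$.
\item[(ii)] Fix one of the inequalities $(SG)$, $MLS(H_q)$ with $q>2$, or $T(\alpha_p)$ with $1<p\leq2$. Then $W$ always preserves it if and only if $W\in\W_0$.
\end{enumerate}
Both statements remain true if only measures equivalent to the Lebesgue measure are allowed.
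\end{theorem}

Checking (\ref{class}) gives the following examples. The oscillating ones are of the kind studied in \cite{B-R} and \cite{P}.

\begin{corollary}
Let $n\geq2$ and $a>0$. The function $|x|^a$ always preserves $(F_p)$ exactly when $a<p$, and it always preserves $MLS(H_q)$ or $T_2$ exactly when $a<1$. The function $|x|^a\cos x_1$ always preserves $(F_p)$ exactly when $a<p-1$, and for no $a>0$ does it always preserve $MLS(H_q)$ or $T_2$.
\end{corollary}

The next three propositions hold on any space $X$ as above. They split each inequality into $(SG)$ and a second part which is easy to perturb. For $m\in\{2,q\}$ consider the defective inequality
$$\mu\left(|g|^m\log_+^{m/q}|g|\right)\leq C\quad\text{whenever }\|g\|_m\leq1.\qquad (D_m)$$
Since $a\log^{m/q}(1/a)$ is bounded on $(0,1]$, it is equivalent to
\begin{equation}\label{normal}
\mu\Big(|g|^m\log_+^{m/q}\frac{|g|^m}{\mu|g|^m}\Big)\leq C\|g\|_m^m .
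\end{equation}
Thus $(F_p)$ means $(SG)$ and $(D_2)$. Both $(SG)$ and $(D_m)$ are clearly stable under bounded perturbations. The first proposition is the tightening theorem of \cite{B-K}, whose short proof we include for our setting.

\begin{proposition}\label{tight}
$MLS(H_q)$ holds if and only if $(SG)$ and $(D_q)$ hold.
\end{proposition}

\begin{proof}
Taking $f=1+\epsilon g$ in $MLS(H_q)$ and letting $\epsilon\to0$ gives $(SG)$. Taking $f=(|g|+\epsilon)^{q/2}$ and using $H_q(x)\leq1+|x|^q$ gives $\Ent_\mu(|g|^q)\leq C\|g\|_q^q$, and so $(D_q)$.

Conversely, let $f>0$ and $\mu f^2=1$, so that $\mu(f-1)^2\leq2\Var_\mu(f)$. Put $g=(f^{2/q}-2)_+$. Then $\mu g^q\leq1$, $g^q\leq C(f-1)^2$ and $|\nabla g|^q\leq|\nabla f|^qf^{2-q}$. By considering $f^{2/q}\leq4$ and $f^{2/q}>4$ separately we find
$$f^2\log f^2-f^2+1\leq C(f-1)^2+Cg^q\log_+g^q .$$
Now (\ref{normal}) gives $\Ent_\mu(f^2)\leq C\Var_\mu(f)+C\mu(|\nabla f|^qf^{2-q})$, and $(SG)$ finishes the proof.
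\end{proof}

\begin{proposition}\label{defect}
Let $m\in\{2,q\}$ and let $W$ be locally Lipschitz.
\begin{enumerate}
\item[(a)] If $\mu$ satisfies $(D_m)$, then $\mu(e^{c\rho^p})<\infty$ for some $c>0$, and we have the U-bound
\begin{equation}\label{U}
\mu\left(|g|^m\rho^{m(p-1)}\right)\leq C\|g\|_m^m .
\end{equation}
\item[(b)] If $\mu$ satisfies $(D_m)$, there is a $\delta>0$ such that $\mu_W$ satisfies $(D_m)$ whenever $|\nabla W|\leq\delta\rho^{p-1}+\gamma$ for some $\gamma$.
\item[(c)] If $\mu$ satisfies $(SG)$, there is a $\delta>0$ such that $\mu_W$ satisfies $(SG)$ whenever $|\nabla W|\leq\delta$. If $\mu$ also satisfies $(D_2)$, the same holds with $|\nabla W|\leq\delta\rho^{p-1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Suppose that $\mu(\rho\geq R)\leq2^{-j}$ and let $0<h\leq1$. For $g=\min(1,(\rho-R)_+/h)$, inequality (\ref{normal}) gives
$$\mu(\rho\geq R+h)\leq Ch^{-m}j^{-m/q}2^{-j}.$$
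For large $j$ we can take $h=C'j^{-1/q}$ to make this at most $2^{-j-1}$. By iteration $\mu(\rho\geq Cj^{1/p})\leq2^{-j}$, which proves the integrability.

Now let $\|g\|_m\leq1$. Where $|g|^m\leq e^{c\rho^p/2}$, the integrand in (\ref{U}) is below a fixed integrable function. Elsewhere $\rho^{m(p-1)}=(\rho^p)^{m/q}\leq C\log_+^{m/q}|g|$, and $(D_m)$ applies.

(b) Integration along geodesics gives $|W|\leq2\delta\rho^p+C$. So for small $\delta$ we may normalize $\mu(e^{-W})=1$. Let $f$ have compact support and $\mu_W(|f|^m+|\nabla f|^m)\leq1$, and put $g=fe^{-W/m}$. We have $|\nabla g|\leq e^{-W/m}|\nabla f|+|g||\nabla W|$, so (\ref{U}) gives
$$\|g\|_m^m\leq C_\gamma+C\delta^m\|g\|_m^m$$
with $C$ independent of $\gamma$ and $\delta$. For small $\delta$ this bounds $\|g\|_m$. Finally
$$\mu_W\left(|f|^m\log_+^{m/q}|f|\right)\leq\mu\left(|g|^m\log_+^{m/q}|g|\right)+\mu\left(|g|^m|W|^{m/q}\right),$$
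and the two terms are bounded by $(D_m)$ and (\ref{U}).

(c) In both cases $\mu(g^2|\nabla W|^2)\leq C\delta^2\|g\|_2^2$. Also $e^{|W|}\rho^2\in L^1(\mu)$ for small $\delta$, by (a) or by the exponential integrability that $(SG)$ implies. Normalize $\mu(e^{-W})=1$. Given $f$, choose $a$ so that $g=(f-a)e^{-W/2}$ has $\mu g=0$. Then $\|g\|_2<\infty$, and by $(SG)$
$$\|g\|_2^2\leq C\mu|\nabla g|^2\leq C\mu_W|\nabla f|^2+C\delta^2\|g\|_2^2 .$$
The last term is absorbed for small $\delta$, and $\Var_{\mu_W}(f)\leq\mu g^2$.
\end{proof}

For transport inequalities the role of $(D_m)$ is played by a condition on sets. Write $A^r=\{x:d(x,A)<r\}$. We say that $\mu$ satisfies $(E_p)$ if there are $c,r_0>0$ such that for all Borel sets $A$
$$\mu(A)\leq e^{-cr^p}\mu(A^r)\quad\text{whenever }r\geq r_0\text{ and }\mu(A^r)\leq\tfrac12 .\qquad (E_p)$$
Part (a) of the next auxiliary statement is modelled on Gozlan's criterion on the line \cite{Go}. The interpolation in its proof comes from \cite{Li}.

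\begin{proposition}\label{transport}
\begin{enumerate}
\item[(a)] $T(\alpha_p)$ holds if and only if $(SG)$ and $(E_p)$ hold.
\item[(b)] Let $\mu$ satisfy $(E_p)$ and let $L>0$. Then $\nu=\mu_W$ satisfies $(E_p)$ if $|W(x)-W(y)|\leq L(1+d(x,y))$. So does any probability measure $\nu$ with $\nu(A)\leq L\mu(A^L)$ and $\mu(A)\leq L\nu(A^L)$ for all $A$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By the duality of \cite{B-G}, $T(\alpha_p)$ holds if and only if for some $\kappa>0$
\begin{equation}\label{dual}
\mu(e^u)\leq e^{\mu f},\qquad u(x)=\inf_y\{f(y)+\kappa\alpha_p(d(x,y))\},
\end{equation}
for all bounded Lipschitz $f$, or equivalently for all bounded Borel $f$. Take $f=K1_{A^r}$ with $r\geq1$ and $K=\kappa r^p$, so that $u\geq K1_A$. If $\mu(A^r)\leq1/2$, then (\ref{dual}) and convexity give
$$(e^K-1)\mu(A)\leq e^{K\mu(A^r)}-1\leq2(e^{K/2}-1)\mu(A^r),$$
and $(E_p)$ follows.

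Conversely, assume $(E_p)$ and $(SG)$ with constant $C_0$, and let $f$ be bounded and Lipschitz. The function $Q_tf(x)=\inf_y\{f(y)+d(x,y)^2/2t\}$ is Lipschitz in $(t,x)$. For each $x$ it satisfies $\partial_tQ_tf\leq-\frac12|\nabla Q_tf|^2$ for almost every $t$ (see \cite{A-G-S}, Section 3). Let $h$ be a bounded probability density, $T=16e^2C_0$ and $\omega(t)=(1-t/T)^2$. Then
$$\frac{d}{dt}\mu\big((\omega+(1-\omega)h)Q_tf\big)\leq-\omega'\,\mathrm{Cov}_\mu(h,Q_tf)-\frac{\omega}{2C_0}\Var_\mu(Q_tf)\leq\frac{2C_0}{T^2}\Var_\mu(h).$$
Hence $g=Q_Tf$ satisfies $\mu(hg)\leq\mu f+\Var_\mu(h)/8e^2$.

Add a constant to $f$ so that $0$ is a median of $g$. Choose $h=e^{\min(g,2)}/Z$, where the normalization $Z$ lies in $[1/2,e^2]$. Since $h\leq2e^2$, we have $\Ent_\mu(h)\geq\Var_\mu(h)/4e^2$. Also $\mu(hg)\geq\Ent_\mu(h)+\log Z$. Therefore
\begin{equation}\label{slack}
\mu f\geq\log Z+\frac{\Var_\mu(h)}{8e^2}\geq\log Z+c_1\mu(g>1)
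\end{equation}
with a numerical $c_1>0$. The last step compares the values of $h$ on $\{g>1\}$ and on $\{g\leq0\}$.

Since $\alpha_p(a+b)\leq4a^2+4b^p$, for $8\kappa T\leq1$ we have $u(x)\leq g(y)+4\kappa d(x,y)^p$. Thus $u\leq g$, and $\{u>\tau\}^r\subset\{g>1\}$ when $\tau\geq2$ and $4\kappa r^p=\tau-1$. For $\kappa$ small, independently of $f$, condition $(E_p)$ now gives
$$\mu(e^u)\leq Z+\mu(g>1)\int_2^\infty e^{\tau-c(\tau-1)/4\kappa}d\tau\leq Z\big(1+c_1\mu(g>1)\big).$$
Together with (\ref{slack}) this proves (\ref{dual}).

(b) In the first case $e^{-W}$ is integrable, by $(E_p)$ for complements of balls. In both cases fix a ball of measure greater than $1/2$ for $\mu$ and for $\nu$, and let $D$ be its diameter. Suppose that $r\geq r_0$ and $\nu(A^{r+2L+D})\leq1/2$. Then $A^{r+2L}$ misses the ball, so $\mu(A^{r+2L})\leq1/2$. In the first case we apply $(E_p)$ to the sets $A\cap\{e^{-W}>\tau\}$ and integrate in $\tau$, which gives $\nu(A)\leq e^{L(1+r)-cr^p}\nu(A^r)$. In the second case we apply it to $A^L$, which gives $\nu(A)\leq L^2e^{-cr^p}\nu(A^{r+2L})$. As $p>1$, either bound yields $(E_p)$ with new constants.
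\end{proof}

We turn to the converse part of Theorem \ref{main}. The first step moves the large increments of $W$ onto a half-line.

\begin{proposition}\label{straight}
Let $n\geq2$, $0\leq s\leq1$, and let $W\notin\W_s$ be continuous. There are $\eta>0$, a bi-Lipschitz homeomorphism $\Phi$ of $\R^n$, and numbers $a_k<b_k$ with $a_1\geq10$ and $a_{k+1}\geq10a_k$, such that
\begin{equation}\label{drop}
b_k-a_k\leq\min\Big(\frac{k}{\eta a_k^s},\frac{a_k}{10}\Big),\qquad W(\Phi(a_ke_1))-W(\Phi(b_ke_1))\geq2k .
\end{equation}
\end{proposition}

\begin{proof}
Suppose that for each $\eta>0$ there are $k$ and $R$ such that $W(z)-W(z')<2k$ whenever $|z|\geq R$ and $|z-z'|\leq k/(\eta|z|^s)$. Given $x$ and $y$, cut the part of the segment $[x,y]$ outside the ball $\{|z|<R\}$ into steps of length at most $k/(\eta(1+|x|+|y|)^s)$. This gives
$$W(x)-W(y)\leq2\eta(1+|x|+|y|)^s|x-y|+4k+2\max_{|z|\leq R}|W(z)|,$$
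so that $W\in\W_s$, a contradiction. Hence for some $\eta$ there are points $x_k,y_k$ with $W(x_k)-W(y_k)\geq2k$ and $\ell_k:=|x_k-y_k|\leq k/(\eta|x_k|^s)$, where $a_k=|x_k|$ is as large as we wish. Put $b_k=a_k+\ell_k$.

It remains to find $\Phi$ with $\Phi(a_ke_1)=x_k$ and $\Phi(b_ke_1)=y_k$. We use the twists
$$x\mapsto z+\exp\big(\chi(|x-z|)S\big)(x-z),$$
where $S$ is antisymmetric, $\|S\|\leq\pi$ and $|t\chi'(t)|\leq C$. They are uniformly bi-Lipschitz, the inverse being the twist with $-S$. Since $n\geq2$, there is a rotation $O_k$ with $O_k(a_ke_1)=x_k$. First twist about $a_ke_1$, inside the ball of radius $2\ell_k$, so as to send $b_ke_1$ to $O_k^{-1}y_k$. Then twist about the origin, inside $\{a_k/3\leq|x|\leq3a_k\}$, so as to agree with $O_k$ on $\{a_k/2\leq|x|\leq2a_k\}$. These annuli are disjoint, so the maps combine into one bi-Lipschitz map $\Phi$.
\end{proof}

The image of $\mu_{W\circ\Phi}$ under $\Phi$ is the perturbation by $W$ of the image of $\mu$. Our inequalities are invariant under bi-Lipschitz maps, and so is equivalence to the Lebesgue measure. We may therefore assume in the next two propositions that (\ref{drop}) holds with $\Phi$ the identity. We write $(t,y)$ for the point $te_1+ye_2$.

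Let $\sigma_0(t)=\exp(-\eta t^{1+s}/4)$ for $t\geq0$. By (\ref{drop}), $\sigma_0(b_k)\geq e^{-k}\sigma_0(a_k)$. Choose $0<h_k\leq\min(b_k-a_k,a_k^{-s})$ so small that $W$ varies by at most $1$ on each of the balls of radius $2h_k$ about $a_ke_1$ and $b_ke_1$. Define
$$\sigma=\begin{cases}h_ka_k^s\,\sigma_0&\text{on }I_k=[a_k,a_k+h_k),\\ (h_ka_k^s)^{-1}\sigma_0&\text{on }J_k=[b_k,b_k+h_k],\\ \sigma_0&\text{elsewhere.}\end{cases}$$
Let $f_k$ be a nondecreasing $C^1$ function which is $0$ for $t\leq a_k$ and $1$ for $t\geq a_k+h_k$, with $f_k'\leq2/h_k$.

\begin{proposition}\label{line}
Uniformly in $1\leq L\leq\infty$,
\begin{equation}\label{hardy}
\int_0^Lg^2(1+t)^{2s}\sigma\,dt\leq C\int_0^L(g')^2\sigma\,dt+C\int_0^1g^2dt .
\end{equation}
If $s=p-1$, the normalized measure $\sigma\,dt$ satisfies $(F_p)$. Moreover, for all $s\in[0,1]$ and $|y|\leq h_k$,
\begin{equation}\label{ratio}
\int(f_k')^2e^{-W(t,y)}\sigma\,dt\leq Ce^{-k}a_k^{2s}\int_{J_k}e^{-W(t,y)}\sigma\,dt .
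\end{equation}
\end{proposition}

\begin{proof}
Near $a_k$ and near $b_k$, the function $\sigma_0$ varies by a bounded factor over distances of order $a_k^{-s}$. Hence $\int_{J_k}\sigma$ is comparable to the integral of $\sigma_0$ over the interval of length $a_k^{-s}$ just to the right of $J_k$. Likewise $\int_{I_k}1/\sigma$ is comparable to the integral of $1/\sigma_0$ over the interval of that length just to the left of $I_k$. So $\sigma$ obeys the same bounds as $\sigma_0$:
$$\int_t^\infty(1+u)^{2s}\sigma\,du\leq C(1+t)^s\sigma_0(t),\qquad\int_0^t\frac{du}{\sigma}\leq\frac{C}{(1+t)^s\sigma_0(t)} .$$
The Hardy inequality of \cite{M} states that $\int_0^\infty(g-g(0))^2v\leq4B\int_0^\infty(g')^2\sigma$, where $B=\sup_t\int_t^\infty v\int_0^t1/\sigma$. We apply it with $v=(1+t)^{2s}\sigma$, extending $g$ by a constant beyond $L$. This gives $(SG)$. It also gives (\ref{hardy}), since $g(0)^2\leq C\int_0^1(g^2+(g')^2)dt$.

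Let $s=p-1$ and $\|g\|_2\leq1$. By the Cauchy--Schwarz inequality $|g(t)|\leq C\sigma_0(t)^{-1/2}$. Thus $\log_+^{2/q}|g|\leq C(1+t)^{2s}$, and $(D_2)$ follows from (\ref{hardy}).

Finally, the left side of (\ref{ratio}) is at most $Ca_k^s\sigma_0(a_k)e^{-W(a_ke_1)}$. The integral on the right is at least $ca_k^{-s}\sigma_0(b_k)e^{-W(b_ke_1)}$. Now use (\ref{drop}) and $\sigma_0(b_k)\geq e^{-k}\sigma_0(a_k)$.
\end{proof}

When $s=0$ the measure $\sigma\,dt$ has only exponential tails. The main construction hides longer and longer pieces of it next to a Gaussian measure.

\begin{proposition}\label{plane}
Let $s=0$. There is a probability measure $\mu$ on $\R^2$ which satisfies $T_2$ and $MLS(H_q)$ for every $q>2$, and there are bounded Lipschitz $C^1$ functions $F_k$, vanishing for $t\leq a_k$, with
\begin{equation}\label{ratio2}
\mu\left(|\nabla F_k|^2e^{-W}\right)<Ce^{-k}\mu\left(F_k^2e^{-W}\right).
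\end{equation}
\end{proposition}

\begin{proof}
We ignore normalizing constants. Let $\mu_0$ be the measure $e^{-t^2}dt\,dy$ on
$$\Omega=\{t\geq0,\ -1\leq y\leq(2-t)_+\}.$$
It is a bounded perturbation of a Lipschitz image of $e^{-t^2}dt\,dz$ on $[0,\infty)\times[0,1]$, so it satisfies $(LS)$. Put $L_k=b_k+h_k$ and
$$\mu=\mu_0+\sum_{k\geq1}\mu_k,\qquad d\mu_k=\theta_k\,\sigma(t)\,\frac{|y|}{w_k^2}\,dt\,dy\quad\text{on }[0,L_k]\times[-w_k,w_k].$$
The factor $|y|$ is the wall. We write $K_k\geq1$ for a sufficiently large constant depending only on $L_k$ and on the upper and lower bounds of $\sigma$ on $[0,L_k]$. We choose $\theta_k>0$ with
$$K_k\theta_k^{1/2}\leq2^{-k},\qquad\theta_k\sigma(t)\leq2^{-k}e^{-t^2}\quad\text{on }[0,L_k].$$
The widths satisfy $0<w_k\leq\min(\theta_k,h_k)$ and will be fixed in the last step.

\smallskip\noindent\textit{Spectral Gap.} By (\ref{hardy}) on horizontal lines,
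$$\mu_kf^2\leq C\mu_k|\nabla f|^2+C\theta_k\int_0^1\sup_{|y|\leq1}f(t,y)^2dt .$$
Since $[0,1]\times[-1,1]\subset\Omega$, the last integral is at most $C\mu_0(f^2+|\nabla f|^2)$. Summing in $k$ gives $\mu f^2\leq C\mu|\nabla f|^2+C\mu_0f^2$. We subtract from $f$ its $\mu_0$-mean and obtain $(SG)$.

\smallskip\noindent\textit{Talagrand inequality.} If $A$ meets $\{t\}\times[-1,1]$, then $A^3$ contains $\{t\}\times[-1,0]$. Hence $\mu_k(A)\leq2^{-k}\mu_0(A^3)$, and $\mu_0(A)\leq\mu(A)\leq2\mu_0(A^3)$. By Proposition \ref{transport}, $\mu$ inherits $(E_2)$ from $\mu_0$ and satisfies $T_2$.

\smallskip\noindent\textit{Modified Log-Sobolev inequality.} Fix $q>2$, on which $C$ may now depend. Let $\|g\|_q\leq1$ and $u=|g|^q$, so that $\mu(u+|\nabla u|)\leq C$. Because $q>2$, the function $|z|^{-1/(q-1)}$ is integrable at $0$. H\"older's inequality then gives, for $|y|\leq w_k$,
$$|g(t,y)-g(t,0)|^q\leq Cw_k^q\int_{-w_k}^{w_k}|\partial_yg(t,z)|^q\frac{|z|}{w_k^2}\,dz .$$
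Also $u(t,0)\leq\int_{-1}^0(u+|\partial_yu|)\,dy$, which is controlled by $\mu_0$. Therefore
\begin{equation}\label{L1}
\mu_ku\leq Cw_k^q+C\theta_k\int_0^{L_k}u(t,0)\sigma\,dt\leq CK_k\theta_k .
\end{equation}
Next substitute $y=w_kz$, which does not increase the gradient. Each half of $[0,L_k]\times[-1,1]$, with the measure $|z|\,dz\,dt$, represents a solid cylinder of $\R^3$ in cylindrical coordinates. The Sobolev embedding $W^{1,1}\subset L^{3/2}$ on that cylinder gives
\begin{equation}\label{L32}
\mu_ku^{3/2}\leq K_k\theta_k\big(\theta_k^{-1}\mu_k(u+|\nabla u|)\big)^{3/2}\leq CK_k\theta_k^{-1/2}.
\end{equation}
From (\ref{L1}) and (\ref{L32}),
$$\mu_k(u\log_+u)\leq C\mu_ku^{7/6}\leq C(\mu_ku)^{2/3}(\mu_ku^{3/2})^{1/3}\leq CK_k\theta_k^{1/2}\leq C2^{-k}.$$
Since $\mu_0$ satisfies $(D_q)$, so does $\mu$. Proposition \ref{tight} gives $MLS(H_q)$.

\smallskip\noindent\textit{The test functions.} Suppose that $w_k$ has been chosen. Put $F_k(t,y)=f_k(t)\xi_k(y)$, where $\xi_k$ is $C^1$, vanishes for $y\leq\epsilon_k$ and equals $1$ for $y\geq w_k/2$. A smoothed logarithmic cut-off with $\epsilon_k>0$ small makes $\int(\xi_k')^2|y|\,dy$ as small as we wish. Meanwhile $\mu_k(F_k^2e^{-W})$ stays bounded below. Using (\ref{ratio}) for the derivative in $t$, we obtain (\ref{ratio2}) with $\mu_k$ in place of $\mu$.

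Now choose $w_{k+1}<\epsilon_k$ and continue by induction. The support of $F_k$ lies in $\{t\geq a_k,\ y\geq\epsilon_k\}$. This set meets the support of no $\mu_j$ with $j\neq k$, including $j=0$. So (\ref{ratio2}) holds for $\mu$.
\end{proof}

We now have all the ingredients of the main theorem.

\medskip\noindent
\textbf{\textit{Proof of Theorem \ref{main}}.} Let $s=p-1$ in case (i) and $s=0$ in case (ii).

\smallskip\noindent\textit{Sufficiency.} Let $d_s(x,y)$ be the infimum of the integrals of $\rho^s$ along curves from $x$ to $y$. If $|x|\geq|y|$, the initial part of length $|x-y|/4$ of such a curve stays in $\{|z|\geq|x|/2\}$. Hence $d_s(x,y)\geq c(1+|x|+|y|)^s|x-y|$. For $W\in\W_s$ and any $\delta>0$, the function
$$W_\delta(x)=\inf_y\{W(y)+\delta d_s(x,y)\}$$
therefore differs from $W$ by a bounded function, and $|\nabla W_\delta|\leq\delta\rho^s$. Take $\delta$ small. By Proposition \ref{defect}, $\mu_{W_\delta}$ inherits $(SG)$ from $\mu$, and also $(D_2)$ or $(D_q)$ where these are relevant. The same is then true of $\mu_W$. This settles $(F_p)$, $(SG)$ and $MLS(H_q)$. For $T(\alpha_p)$ we add Proposition \ref{transport}, whose part (b) applies to every $W\in\W_0$.

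\smallskip\noindent\textit{Necessity.} Let $W\notin\W_s$, and reduce to the case where $\Phi$ is the identity. In case (i) let $\mu$ be the measure of Proposition \ref{line} on the first axis, and let $F_k(x)=f_k(x_1)$. In case (ii) take $\mu$ and $F_k$ from Proposition \ref{plane}, in the first two coordinates. Then $\mu$ satisfies the inequality in question on $\R^n$, the function $F_k$ vanishes for $x_1\leq a_k$, and
\begin{equation}\label{witness}
\mu\left(|\nabla F_k|^2e^{-W}\right)<Ce^{-k}a_k^{2s}\,\mu\left(F_k^2e^{-W}\right).
\end{equation}
If $e^{-W}\notin L^1(\mu)$ we are done, so assume that $\mu_W$ is defined. In case (ii), (\ref{witness}) contradicts $(SG)$ for $\mu_W$, because $\mu_W(F_k\neq0)\to0$. In case (i), $(F_p)$ for $\mu_W$ would give $a_k^{2s}\leq C(1+e^{-k}a_k^{2s})$ by (\ref{U}) with $m=2$. This is false for large $k$.

\smallskip\noindent\textit{Measures equivalent to the Lebesgue measure.} If $e^{-W}\in L^1(\mu)$, a smooth cut-off gives each $F_k$ compact support and keeps (\ref{witness}). In that case let $(\varphi_j)$ list the integrands in (\ref{witness}). Otherwise let $(\varphi_j)$ be $e^{-W}$ times a partition of unity near infinity. In either case the $\varphi_j$ are continuous, with compact support in $\{|x|\geq R_j\}$, where $4\leq R_j\to\infty$. There are $\delta_j>0$ such that the failure persists for every $\mu'$ with $|\mu'\varphi_j-\mu\varphi_j|\leq\delta_j$ for all $j$.

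Let $Y$ have law $\mu$, let $Z$ be an independent standard Gaussian vector, and let $\mu'$ be the law of
$$Y'=Y+\Big(\omega(|Y|)\tanh|Z|+\big(\Gamma(|Z|)-|Y|\big)_+\Big)\frac{Z}{|Z|}.$$
Here $\omega$ is decreasing with values in $(0,1]$, $\Gamma$ increases from $\Gamma(0)=0$ to infinity, and both are $1$-Lipschitz. The vector $Y'$ is a Lipschitz function of $(Y,Z)$, so $\mu'$ satisfies the same inequality as $\mu$. For fixed $Y$ the map $Z\mapsto Y'$ is a locally bi-Lipschitz bijection of $\R^n$, so $\mu'$ is equivalent to the Lebesgue measure. On the event $\Gamma(|Z|)\leq R_j/2$, either $|Y|,|Y'|<R_j$ or $|Y'-Y|\leq\omega(R_j/2)$. All the required bounds therefore hold if $\omega$ is small enough and $\Gamma$ grows slowly enough.
\qed

\section{A criterion on the potential.}

We now ask for which measures the perturbations (\ref{pap}) do preserve $MLS(H_q)$. Let $X$ be as in Section 2, with a Borel measure $\lambda$ that is finite and positive on balls. We assume that every ball $B$ supports a Poincar\'e inequality
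$$\int_B|f-f_B|^2d\lambda\leq c_B\int_B|\nabla f|^2d\lambda,$$
where $f_B$ is the $\lambda$-mean over $B$. We also assume that balls of radius $\epsilon\leq1$ satisfy $c_B\leq C\epsilon^2$ and $\lambda(2B)\leq C\lambda(B)$, with a uniform $C$. This covers $\R^n$, all Carnot groups with the Carnot--Carath\'eodory distance, and complete manifolds with Ricci curvature bounded below (see \cite{J}, \cite{SC}).

\begin{theorem}\label{threshold}
On such a space let $q>2$, and let $d\mu=e^{-V}d\lambda$ be a probability measure satisfying $MLS(H_q)$. Assume that $V$ is locally Lipschitz and
\begin{equation}\label{grad}
|\nabla V|\leq C\rho^{s_*},\qquad s_*=\frac{p}{q-2}=\frac{p(p-1)}{2-p}.
\end{equation}
Then there is a $\delta>0$ such that $\mu_W$ satisfies $MLS(H_q)$ for every locally Lipschitz $W$ with $|\nabla W|\leq\delta d^{p-1}+\gamma$ for some $\gamma$. If $s_*$ is replaced by any larger number, the statement is false on $\R^2$, even for a linear $W$.
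\end{theorem}

The optimality comes from the following family, which for $r=2$ also gives a regular counterexample for $T_2$.

\begin{theorem}\label{example}
Let $1<r\leq2$ and $s>r-1$. There is a probability measure $d\mu=e^{-V}dx$ on $\R^2$, with $V$ smooth and $|\nabla V|\leq C(1+|x|)^s$, such that:
\begin{enumerate}
\item[(a)] $\mu$ satisfies $T(\alpha_r)$;
\item[(b)] $\mu$ satisfies $MLS(H_q)$ for every $q>2$ with $p\leq r$ and $s>r/(q-2)$;
\item[(c)] for $W(x)=-2x_1$, the measure $\mu_W$ is well defined and does not satisfy $(SG)$.
\end{enumerate}
\end{theorem}

For the positive part we show that under (\ref{grad}) the U-bound in $L^q$ already contains the Spectral Gap in $L^2$.

\begin{proposition}\label{UtoSG}
Let $q>2$. If the probability measure $d\mu=e^{-V}d\lambda$ satisfies (\ref{grad}) and the U-bound $\mu(|g|^q\rho^p)\leq C\|g\|_q^q$, then it satisfies $(SG)$.
\end{proposition}

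\begin{proof}
We first prove, with $C$ independent of the large number $R$, that
\begin{equation}\label{annulus}
\mu f^2\leq C\mu|\nabla f|^2\quad\text{for }f\geq0\text{ supported in }\{R\leq\rho\leq4R\}.
\end{equation}
Put $\epsilon=R^{-s_*}$. Let $B_i$ be the open balls of radius $\epsilon$ about the points of a maximal $\epsilon$-separated set. They cover $X$, and the balls $4B_i$ have bounded overlap. Take a partition of unity by $C/\epsilon$-Lipschitz functions $\varphi_i\geq0$ which vanish outside $2B_i$ and are at least $c$ on $B_i$. Define
$$g=\sum_i(f_{B_i})^{2/q}\varphi_i .$$
On $B_i$ only boundedly many $\varphi_j$ are nonzero, and for these $B_j\subset4B_i$. We have $|a^{2/q}-b^{2/q}|^q\leq|a-b|^2$ for $a,b\geq0$. So on $B_i$, with the maximum taken over these $j$,
$$|\nabla g|^q\leq C\epsilon^{-q}\max_j|f_{B_j}-f_{B_i}|^2\leq\frac{C\epsilon^{2-q}}{\lambda(B_i)}\int_{4B_i}|\nabla f|^2d\lambda .$$
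By (\ref{grad}), $V$ has bounded oscillation on every ball $4B_i$ that meets the support of $f$. Since $\epsilon^{2-q}=R^p$, summing in $i$ gives
$$\mu|\nabla g|^q\leq CR^p\mu|\nabla f|^2 .$$
The function $g$ is supported in $\{\rho\geq R/2\}$, so for large $R$ the U-bound gives $R^p\mu g^q\leq C\mu|\nabla g|^q$. Hence $\mu g^q\leq C\mu|\nabla f|^2$. On the other hand, the Poincar\'e inequality on the balls $B_i$ gives
$$\mu f^2\leq C\sum_if_{B_i}^2\,\mu(B_i)+C\epsilon^2\mu|\nabla f|^2\leq C\mu g^q+C\mu|\nabla f|^2 .$$
This proves (\ref{annulus}).

Now let $\chi(t)=\sin(\pi t/2)1_{[0,2]}(t)$ and $\chi_j=\chi(\log_2\rho-j)$. Then $|\nabla\chi_j|\leq C2^{-j}$. The sum $\sum_{j\geq J}\chi_j^2$ is at most $1$, and it equals $1$ outside the ball $B=\{\rho<2^{J+1}\}$. For an arbitrary $f$, apply (\ref{annulus}) to each $\chi_j|f|$ with $j\geq J$ and add:
$$\int_{B^c}f^2d\mu\leq C\mu|\nabla f|^2+C4^{-J}\mu f^2 .$$
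For large $J$ this gives $\mu f^2\leq C\mu|\nabla f|^2+2\int_Bf^2d\mu$. Replace $f$ by $f-f_B$ and use the Poincar\'e inequality on $B$, where $V$ is bounded.
\end{proof}

\noindent
\textbf{\textit{Proof of Theorem \ref{threshold}}.} By Propositions \ref{tight} and \ref{defect}, $\mu_W$ satisfies $(D_q)$, and hence the U-bound (\ref{U}) with $m=q$. Its potential still obeys (\ref{grad}), because $p-1<s_*$. Proposition \ref{UtoSG} gives $(SG)$, and Proposition \ref{tight} gives $MLS(H_q)$. The last assertion is Theorem \ref{example} with $r=p$.
\qed

\medskip\noindent
\textbf{\textit{Proof of Theorem \ref{example}}.} We ignore normalizing constants and construct a locally Lipschitz $V$. It can be replaced afterwards by a smooth function at uniform distance at most $1$, with a gradient bound of the same form. This does not affect (a)--(c).

Write $x=(t,y)$ and $V_0=|t|^r+|y|^r$. For each large $k$ put
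$$b=4^k,\qquad a=b-k,\qquad\Lambda=b^s,\qquad M=2\log(k\Lambda),\qquad w=M/\Lambda .$$
Let $\phi(t)=b^r+t-b$ for $t\geq a$, and $\phi(t)=\phi(a)-\Lambda(a-t)$ for $t\leq a$. Define
$$G_k=\phi(t)+M-\big|\Lambda|y|-M\big|,\qquad\tilde G_k=\phi(t)+2M-\Lambda|y| .$$
Then $G_k\leq\tilde G_k$, with equality for $|y|\geq w$. The graph of $G_k$ is a channel along $y=0$ between two walls of height $M$.

We have $|t|^r\geq b^r+rb^{r-1}(t-b)$, $M=O(k)$ and $kb^{r-1}=o(\Lambda)$. It follows that for $k\geq k_0$ the set $\{\tilde G_k\geq V_0\}$ lies in the rectangle $R_k=[a-1,b+1]\times[-\frac12,\frac12]$. For $k_0$ large these rectangles are disjoint and $2w\leq1$. Put
$$V=\max\Big(V_0,\sup_{k\geq k_0}G_k\Big),\qquad\tilde V=\max\Big(V_0,\sup_{k\geq k_0}\tilde G_k\Big).$$
Then $V_0\leq V\leq\tilde V\leq2V_0$ and $|\nabla V|\leq C(1+|x|)^s$.

\smallskip\noindent
(a) Let $\theta(t)=\max(-1,\min(t,1))$. Since $\phi'\geq1$, we have $\theta\,\partial_tV-\theta'\geq1-2\cdot1_{\{|t|\leq1\}}$ almost everywhere. Integration by parts in $t$ gives
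$$\mu f^2\leq2\mu|f\partial_tf|+2\mu(f^21_{\{|t|\leq1\}}),\quad\text{so}\quad\mu f^2\leq4\mu|\nabla f|^2+4\mu(f^21_{\{|t|\leq1\}}).$$
On the strip $\{|t|\leq1\}$ the measure $\mu$ is a product of two log-concave measures and has a spectral gap. Subtracting from $f$ its mean over the strip yields $(SG)$ for $\mu$.

The product measure $\mu_0=e^{-V_0}dx$ satisfies $T(\alpha_r)$ by \cite{T} and \cite{G-G-M}. Clearly $\mu\leq\mu_0$. Translating $A\cap\{|y|\leq\frac12\}$ by $(0,1)$ shows that $\mu_0(A)\leq C\mu(A^2)$. Proposition \ref{transport} now gives (a).

\smallskip\noindent
(b) We claim that for compactly supported $g$
\begin{equation}\label{UV}
\mu(|g|^qV_0)\leq C\|g\|_q^q .
\end{equation}
We begin with $\tilde\mu=e^{-\tilde V}dx$. On $\{y>0\}$ consider the vector field
$$\Xi=\big(t,\ y-\chi(y)|t|\big),\qquad\chi(y)=\min(1,(2-y)_+).$$
On the boundary it points out of the half-plane, so the divergence theorem gives
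$$\int_{y>0}|g|^q\big(\Xi\cdot\nabla\tilde V-\mathrm{div}\,\Xi\big)d\tilde\mu\leq q\int_{y>0}|g|^{q-1}|\Xi||\nabla g|\,d\tilde\mu .$$
Here $\mathrm{div}\,\Xi\leq2+|t|$ and $\Xi\cdot\nabla V_0\geq V_0-4|t|$. On $R_k$ we have $\Xi\cdot\nabla\tilde G_k=t\phi'+\Lambda(t-y)\geq V_0$, if $k_0$ is large. So the bracket is at least $V_0/2-C$ almost everywhere. Since $p\leq r$, we also have $|\Xi|^p\leq C(1+V_0)$. Young's inequality, the symmetry in $y$ and $\tilde\mu\leq\mu$ give
\begin{equation}\label{Utilde}
\tilde\mu(|g|^qV_0)\leq C\|g\|_q^q .
\end{equation}

The measures $\mu$ and $\tilde\mu$ differ only in the channels $[a-1,b+1]\times[-w,w]$. Let $(t,y)$ lie in a channel with $y\geq0$, and let $y^*=2w-y$. Then $G_k(t,y^*)=G_k(t,y)$. On $\{t\}\times[0,2w]$ the function $G_k$ varies by $M$, and $V_0$ by at most $1$. Hence, by H\"older's inequality,
$$(|g|^qe^{-V})(t,y)\leq C(|g|^qe^{-\tilde V})(t,y^*)+Cw^{q-1}e^M\int_0^{2w}(|\nabla g|^qe^{-V})(t,z)\,dz .$$
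We multiply by $V_0(t,y)\leq V_0(t,y^*)\leq Cb^r$, integrate over the channel, and sum in $k$. The case $y\leq0$ is symmetric. The first terms are controlled by (\ref{Utilde}). The second terms carry the factor
$$b^rw^qe^M=k^2M^qb^{r-s(q-2)},$$
which is bounded because $s(q-2)>r$. This proves (\ref{UV}).

Let $\|g\|_q\leq1$. As $q>2$ and $V\leq2V_0$, Morrey's inequality on the unit disc about $x$ gives $\log_+|g(x)|\leq C(1+V_0(x))$. So (\ref{UV}) implies $(D_q)$, and (b) follows from Proposition \ref{tight}.

\smallskip\noindent
(c) The function $e^{2t}$ is $\mu$-integrable since $r>1$. Let $f=\zeta(t)\xi(y)$, with $\zeta$ and $\xi$ piecewise linear. We take $\zeta=1$ on $[a+1,b+1]$ and $\zeta=0$ outside $[a,b+2]$. We take $\xi=1$ for $|y|\leq w-1/\Lambda$ and $\xi=0$ for $|y|\geq w$.

The density of $\mu_W$ is proportional to $\psi=e^{2(t-b)+b^r-V}$. On $[b-1,b]\times[-1/\Lambda,1/\Lambda]$ we have $f=1$ and $\psi\geq e^{-3}$, so $\int f^2\psi\,dx\geq c/\Lambda$. On the support of $f$ the bound $V\geq G_k$ gives $\psi\leq e^{t-b-\Lambda|y|}$. For $b+1\leq t\leq b+2$ the bound $V\geq V_0$ gives $\psi\leq e^{4-b^{r-1}}$. The left end, the walls and the right end therefore contribute
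$$\int|\nabla f|^2\psi\,dx\leq\frac{C}{\Lambda}\left(e^{-k}+\Lambda^2e^{-M}+Me^{-b^{r-1}}\right).$$
Since $\Lambda^2e^{-M}=k^{-2}$, the ratio $\mu_W|\nabla f|^2/\mu_Wf^2$ tends to $0$ as $k\to\infty$. As $\mu_W(f\neq0)\to0$ as well, $(SG)$ fails.
\qed

\section{Conclusion.}

In all our counterexamples for $MLS(H_q)$ and $T(\alpha_p)$ with $\mu_W$ well defined, what is lost is the Spectral Gap. Propositions \ref{tight}, \ref{defect} and \ref{transport} show that for the natural classes of perturbations nothing else can be lost.

\begin{theorem}\label{only}
Let $X$ be a geodesic space with compact closed balls.
\begin{enumerate}
\item[(a)] If $\mu$ satisfies $MLS(H_q)$ with $q>2$, there is a $\delta>0$ such that, for locally Lipschitz $W$ with $|\nabla W|\leq\delta d^{p-1}+\gamma$, the measure $\mu_W$ satisfies $MLS(H_q)$ if and only if it satisfies $(SG)$.
\item[(b)] If $\mu$ satisfies $T(\alpha_p)$ with $1<p\leq2$ and $W$ is Lipschitz, then $\mu_W$ satisfies $T(\alpha_p)$ if and only if it satisfies $(SG)$.
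\end{enumerate}
\end{theorem}

This also explains why the phenomenon is not seen on the line.

\begin{Remark}
Let $\mu$ have a positive continuous density $\sigma$ on $\R$ and median $0$, and let it satisfy $T(\alpha_p)$. By \cite{G-G-M} this includes the case of $MLS(H_q)$. For $t\geq0$ put $S(t)=\mu[t,\infty)$. The criterion of \cite{M} gives $\int_0^t1/\sigma\leq C/S(t)$, and $(E_p)$ gives $S(t+r)\leq Ce^{-cr^p}S(t)$. For a Lipschitz $W$, summation over unit intervals then yields
$$\int_t^\infty e^{-W}\sigma\leq Ce^{-W(t)}S(t),\qquad\int_0^t\frac{e^{W}}{\sigma}\leq\frac{Ce^{W(t)}}{S(t)},$$
and likewise for $t\leq0$. By the same criterion $\mu_W$ satisfies $(SG)$, and Theorem \ref{only} applies. So Theorem \ref{example} has no analogue in dimension one.
\end{Remark}

We have not determined the full classes of admissible perturbations for $n=1$, and we have not tried to optimize the constants of the perturbed inequalities.

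\end{document}
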